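# Near-Linear Algorithms for Approximating Mean-Payoff and Negative-Weight Path Properties in RSMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive state machines (RSMs) model the control flow of programs with procedures. With non-negative weights, their shortest paths cost little more than reachability. With weights of both signs, and for long-run average objectives, the known algorithms need at least quadratically many operations, on numbers that may have linearly many bits.

Let $N$ be the classical time bound for RSM reachability, which is linear for single-entry single-exit machines. We compute the optimal long-run ratio of an RSM within a factor $1+\varepsilon$, and its mean-payoff value within an additive $\varepsilon$. The algorithm is deterministic and takes time $N\cdot\operatorname{polylog}(NW/\varepsilon)$ for integer weights of absolute value at most $W$. It rests on a near-linear algorithm for procedure summaries and negative cycles that is exact up to a relative perturbation $\varepsilon$ of the weights. Neither result restricts the stack height, the treewidth, the path lengths or the distances.

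For polynomially bounded integer weights and distances we also support edge insertions, in total time $N^{1+o(1)}/\varepsilon^3$. The data structure detects exactly when a summary first falls below a prescribed floor. Until then it maintains the excess of every summary over its floor within a factor $1+\varepsilon$.

## 1 Introduction

*Weighted RSMs.* An RSM has one component state machine (CSM) for each procedure, and boxes that represent calls [2]. Most analyses first compute *summaries*, the best weights of paths through each procedure. Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal [1] showed that, given the summaries, CSMs of constant treewidth admit same-context queries with a constant number of semiring operations. They obtain the summaries by a Bellman–Ford iteration with one round for each unit of stack height. For shortest paths this iteration is the quadratic part of their preprocessing.

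*Negative weights and long-run averages.* For non-negative weights, Knuth's algorithm [3] avoids the iteration. Negative weights arise when a resource is both acquired and released [5]. They also arise whenever a long-run average is compared with a threshold, as in the analysis of execution time or energy use [6, 7]. For graphs, both problems have near-linear algorithms [12, 13]. For RSMs, the best published bound we know is that of the generalized Bellman–Ford algorithm [4, 5].

*Two obstacles.* Suppose that procedure $X_i$ calls $X_{i-1}$ twice, for $i=1,\dots,n$, and that $X_0$ has weight $-1$.

- *Exponential scales.* The summary of $X_n$ is $-2^n$. An absolute rounding error in $X_0$ is multiplied by $2^n$, so the scaling methods for graphs do not carry over.
- *Deep branching.* Newton's method [11] reduces the computation to a sequence of graph problems, but here it needs about $n$ of them.

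One expensive call from $X_0$ to $X_n$ makes the call graph strongly connected, so a topological order of the call graph does not resolve these obstacles either.

*Our contributions.* Write $N=|A|\theta^2$, where $|A|$ is the size of the RSM and every CSM has at most $\theta$ entries or at most $\theta$ exits. Reachability takes $O(N)$ time [2]. All our algorithms are deterministic.

1. *(Negative weights.)* Let $w_\varepsilon=w+\varepsilon|w|$, for weights $w$ of arbitrary magnitude. In time $N\cdot\operatorname{polylog}(N/\varepsilon)$ we either establish that some summary is $-\infty$, or compute for every summary a number between its values under $w$ and under $w_\varepsilon$ (Theorems 2 and 3).
2. *(Ratio and mean-payoff.)* We approximate the optimal long-run ratio within a factor $1+\varepsilon$, and the mean-payoff value within an additive $\varepsilon$, in time $N\cdot\operatorname{polylog}(NW/\varepsilon)$ (Theorem 4). This holds even when all good cycles are exponentially long.
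3. *(Insertions.)* For polynomially bounded integer weights and distances, we monitor a floor for every summary under edge insertions. Up to the first violation we answer approximate summary queries in constant time. The total update time is $N^{1+o(1)}/\varepsilon^3$ (Theorem 6 and Corollary 3).

The error in item 1 is relative to the total absolute weight of a path, not to its signed sum. In particular, items 1 and 2 do not decide exact ties.

| Problem | Generalized Bellman–Ford [4, 5] (exact) | This paper (accuracy $\varepsilon$) |
|---|---|---|
| Summaries with negative weights | $O(N^2)$ operations | $N\cdot\operatorname{polylog}(N/\varepsilon)$ |
| Ratio and mean-payoff value | $O(N^2)$ operations per threshold | $N\cdot\operatorname{polylog}(NW/\varepsilon)$ |
| Insertions, polynomial bounds | $O(N^2)$ per recomputation | $N^{1+o(1)}/\varepsilon^3$ in total |

**Table 1.** In the first two rows the earlier algorithm may operate on numbers of $\Omega(N)$ bits. Ours uses logarithmically many bits.

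*Technical contribution.* We group the dependencies between summaries by the scale at which they first lie on a cycle. Below that scale a dependency is evaluated once, in topological order. Well above it, the dependency can be contracted, because a large additional contribution to its cycle would prove that a negative cycle exists. Each dependency therefore takes part in only three scales. Within one scale, a small penalty on branching makes Newton's method converge in logarithmically many rounds.

### 1.1 Related Work

*Quantitative interprocedural analysis.* Gawlitza and Seidl [4] and Kühnrich et al. [5] solve min-plus systems with $n$ variables and size $m$ in $O(nm)$ operations. The algorithms of [8] require semirings of finite height. Mean-payoff and ratio objectives with recursion were solved in polynomial time in [6, 7]. The related throughput of a grammar [9] can be computed exactly with cubically many operations [10]. Lemma 3 adapts the analysis of Newton's method by Esparza, Kiefer and Luttenberger [11], which links the number of rounds to the branching of derivation trees.

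*Shortest paths in graphs.* Near-linear time for negative integer weights is due to Bernstein, Nanongkai and Wulff-Nilsen [12]. See [13] for minimum cycle means, [14, 15] for deterministic algorithms, and [16] for real weights. Contracting light edges and ignoring heavy ones at each scale is an established device [18]. We apply it to Tarjan's hierarchy of strong components [17].

*Dynamic algorithms.* Section 5 follows the interior point framework of [19, 20] and uses the min-ratio cycle structure of [21]. Its auxiliary edges come from Liu's incremental shortest path algorithm [22]. Cui et al. [23] use a ball-growing certificate similar to the one in Lemma 9. Those two works treat graphs with positive weights. Exact incremental distances are conditionally hard already in graphs [24].

## 2 Definitions

### 2.1 Recursive state machines

**Definition 1 (RSMs).** An RSM $A$ is a finite set of CSMs. A CSM has disjoint sets of entry, exit and internal nodes, and a set of boxes, each labelled by a CSM. A box $b$ contributes a call node $(b,en)$ for each entry of its label and a return node $(b,ex)$ for each exit. Edges stay within a CSM. They leave entry, internal or return nodes, and enter internal, exit or call nodes. The size $|A|$ counts nodes and edges.

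A configuration is a node with a stack of boxes. A path may follow an edge, move from $(b,en)$ to $en$ while pushing $b$, or move from $ex$ to $(b,ex)$ while popping $b$. Only edges carry weights. A path is *same-context* if it begins and ends with the empty stack. A *run* is an infinite path that begins at a fixed node $s$ with the empty stack.

**Definition 2 (Weights).** A weight is given as $w=w^+-w^-$ with $w^+,w^-\ge0$. Its *mass* is $\tau=w^++w^-$, and $w_\varepsilon=w+\varepsilon\tau$. These extend additively to paths. The infima of $w$ and $w_\varepsilon$ over the same-context paths between two nodes are denoted by $d$ and $d_\varepsilon$.

**Definition 3 (Ratio value).** Let every edge have integers $a\in[0,W]$ and $t\in[1,W]$, where $W\ge2$. The ratio of a run is the limit inferior of $\sum a/\sum t$ over its prefixes. The *ratio value* $\nu$ is the infimum over all runs. The *mean-payoff value* is defined in the same way with $t=1$ and $a\in[-W,W]$.

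### 2.2 Weighted grammars

A *grammar* has $n$ variables and weighted rules $X\to\alpha$, where $\alpha$ lists at most two variables. Its size $m$ counts variables and rules. The weight of a derivation tree is the sum over its rules, and its height is counted in rules. Let $d(X)$ and $d_\varepsilon(X)$ be the infima of $w$ and $w_\varepsilon$ over the trees of $X$. A variable is *productive* if it has a tree. The productive variables can be found in linear time, also when rules arrive online.

A *cycle* is a tree with at least one rule and exactly one unexpanded leaf, which carries the root variable. The path to that leaf is the *spine*, and the subtrees hanging from it are the *side trees*.

**Lemma 1.** If there is a negative cycle, there is one whose spine expands distinct variables and whose side trees have height at most $n$. If there is none, then $d(X)$ is attained by a tree of height at most $n$ for every productive $X$.

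*Proof.* Take a negative cycle with fewest rules. A repetition on its spine, or along a branch of a side tree, encloses a smaller cycle, which must be non-negative. Removing it gives a smaller negative cycle, a contradiction. For the second claim, remove all repetitions along the branches of a tree. ∎

### 2.3 Model of computation

We use a word RAM whose words hold $\Omega(\log(m/\varepsilon))$ bits. In Sections 3 and 4, numbers are floating-point numbers whose mantissa and exponent occupy $O(1)$ words. We write $x^\uparrow$ and $x^\downarrow$ for rounding up and down.

**Theorem 1 ([14]).** In a graph with $m$ edges and integer weights in $[-B,B]$, one can deterministically compute single-source distances, or detect a negative cycle, in $O(m\log^4m\,\log(mB))$ time.

Detection follows by running the algorithm for its allotted time and checking the output.

## 3 Algorithms for Grammars with Arbitrary Weights

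We first treat graphs with weights of any magnitude, then branching systems with small integers, and then combine the two.

### 3.1 Ranks

Consider a directed graph with $n$ nodes and $m$ arcs of non-negative length, and fix a power of two $M\ge 2n$. For $k\in\mathbb Z\cup\{-\infty\}$, let $G_k$ consist of the arcs of length at most $M^k$, where $M^{-\infty}=0$. A *$k$-component* is a strongly connected component of $G_k$. The *rank* of an arc is the least $k$ for which it lies on a cycle of $G_k$, and is $+\infty$ if there is none.

The components form a laminar family. This family and all ranks can be computed in $O(m\log m)$ time [17].

**Lemma 2.** Given arc weights $\omega$ and $0<\gamma<1$, in $O(m\log^4m\,\log(m/\gamma))$ time one can establish either that some cycle has $\sum\omega<0$, or that every cycle has $\sum(\omega+\gamma|\omega|)\ge0$.

*Proof.* Use lengths $|\omega|$ and $M\ge2n/\gamma$. For every integer $k$ that occurs as a rank, put $\Delta=M^{k-2}$. Keep the arcs of ranks $k-2,k-1,k$, contract the $(k-3)$-components, and test for a negative cycle under the weights $\lceil\omega/\Delta\rceil+1$. Each arc occurs in at most three tests.

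A cycle found in a test lifts to a negative closed walk, because a contracted component can be crossed with weight at most $nM^{k-3}\le\Delta$.

Conversely, suppose that a simple cycle has $\sum(\omega+\gamma|\omega|)<0$, and that its longest arc has length in $(M^{k-1},M^k]$. That arc has rank $k$, and the others have rank at most $k$. In test $k$ the cycle becomes a closed walk. Its weight, multiplied by $\Delta$, is at most $\sum\omega+2n\Delta<-\gamma M\Delta+2n\Delta\le0$. ∎

### 3.2 Systems with small integers

Consider $m$ constraints of the forms $z_h\ge z_p-c$ and $z_h\ge z_p+z_q-c$, together with $z\ge z^0\ge0$. All data are integers of absolute value at most $B$, where $B\ge m$. Let $z^*$ be the least solution, with the value $\infty$ allowed.

**Lemma 3.** With $O(\log B)$ applications of Theorem 1, one can either establish that $\max z^*>B$, or find an integer vector $z$ with $z^0\le z\le z^*$ and $z\le B$ that violates each constraint by at most $1$.

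*Proof.* Round $j+1$ computes the least vector $z^{j+1}\ge z^j$ that satisfies the unary constraints and, for each binary constraint,
$$z_h\ge z_p+z^j_q-c-1,\qquad z_h\ge z^j_p+z_q-c-1 .$$
This is a longest path problem. By induction $z^j\le z^*$, so we may stop on finding a positive cycle or a value above $B$. If a round changes nothing, we return its vector.

Suppose that $\max z^*\le B$, and put $e^j=z^*-z^j$. We claim that $e_h^{j+1}\ge2^j-1$ whenever $h$ increases in round $j+1$. This is trivial for $j=0$. For $j\ge1$, use induction on $j$ and then on the depth of $h$ in a longest path forest of the round.

Let $p$ be the parent of $h$. If $p$ also increases in this round, then $e^{j+1}_h\ge e^{j+1}_p$ and we are done. Otherwise the constraint is binary, because $z^j$ satisfies the unary ones, and
$$z^j_p+z^j_q-c-1=z_h^{j+1}>z^j_h .$$
Comparing with the two inequalities of round $j$ shows that both $p$ and $q$ increased in round $j$. Hence $e_h^{j+1}\ge e^j_p+e^j_q+1\ge2^j-1$.

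So an increase in round $j+1$ with $2^j-1>B$ establishes that $\max z^*>B$. ∎

### 3.3 Networks

A *network* has $n$ nodes with initial values $y^0_v\ge0$, and $m\ge n/3$ constraints
$$y_h\ge y_p+y_q-c,\qquad c\ge0 .$$
We call $h$ the head, $p$ and $q$ the operands, and $c$ the *toll*. Let $y^*\ge y^0$ be the least solution, with $\infty$ allowed. Each constraint gives two arcs of length $c$: the arc $h\to p$ with *side* $q$, and the arc $h\to q$ with side $p$.

A *tree* of the network is a binary tree labelled by nodes, in which each inner vertex and its children follow a constraint. Leaves may carry any node. We write $\operatorname{in}(T)$ for the sum of the initial values of its leaves, and $\operatorname{toll}(T)$ for the sum of its tolls.

Fix a height bound $H\ge1$ and $0<\gamma<1$. Let $M$ be the least power of two that is at least $14(n+m)^2H/\gamma$, and put $\eta=3n/M$. We use mantissas of $4\log_2M$ bits, so each rounding has relative error at most $1/M$.

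Define $\operatorname{cap}(q)$ as the minimum of $nM^k$ over the arcs with side $q$, where $k$ is the rank of the arc. Adding constraints along a simple path or a simple cycle gives two facts.

- **(F1)** If $v$ and $v'$ lie in the same $k$-component, then $y_v^*\ge y^*_{v'}-nM^k$.
- **(F2)** If $y^*$ is finite, then $y^*\le\operatorname{cap}$.

**Informal description of Solve.** The algorithm raises a vector $y$, starting from $y^0$. The operation $\mathsf{Raise}(S,Y)$ sets $y_v\leftarrow\max(y_v,Y^\downarrow)$ for all $v\in S$. Whenever a value exceeds its cap, initially or after a $\mathsf{Raise}$, the algorithm stops and reports *unbounded*.

Fix $k$ such that $M^k$ bounds all tolls. The main loop calls $\mathsf{Solve}(k,C)$ for each $k$-component $C$, successors first. A call solves the smaller components inside $C$ and then makes one correction at its own scale.

> **Algorithm 1:** $\mathsf{Solve}(k,C)$
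>
> 1. Replace $k$ by the largest rank, not exceeding $k$, of an arc inside $C$, or by $-\infty$ if there is none.
> 2. If $k=-\infty$, let $Y$ be the maximum of all $y_v$ with $v\in C$ and of all $(y_p+y_q)^\downarrow-c$ for constraints with head in $C$. Call $\mathsf{Raise}(C,Y)$ and return.
> 3. Call $\mathsf{Solve}(k-1,C')$ for each $(k-1)$-component $C'\subseteq C$, successors in $G_{k-1}$ first.
> 4. Let $Y=\max_{v\in C}y_v$. If $Y\ge M^{k+1}$, call $\mathsf{Raise}(C,Y-nM^k)$ and return.
> 5. Apply Lemma 3 with $B=2M^3$ to the rounded system below. If it returns $z$, call $\mathsf{Raise}(K,z_K\Delta)$ for each block $K$. Otherwise report *unbounded*.

After line 1, $C$ is still a $k$-component.

**The rounded system.** Put $\Delta=M^{k-2}$. The *blocks* are the $(k-3)$-components inside $C$. Block $K$ has a variable $z_K$ with initial value
$$z^0_K=\max\Bigl(0,\ \bigl\lfloor\max_{v\in K}y_v/\Delta\bigr\rfloor-1\Bigr).$$
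For $v\in C$, write $z_v$ for the variable of its block. For $v\notin C$, let $z_v$ be the constant $\lfloor y_v/\Delta\rfloor$. A constraint with head in $C$ is *active* if the smaller rank of its two arcs is $k-2$, $k-1$ or $k$. Each active constraint contributes
$$z_h\ge z_p+z_q-\lceil c/\Delta\rceil-1 .$$
At least one of its operands lies in $C$. An operand outside $C$ contributes at most $nM^2$, because of its cap. So the data are bounded by $B$.

**Lemma 4.** Throughout, $y\le y^*$. The algorithm reports *unbounded* only if $y^*$ has an infinite coordinate.

*Proof.* Lines 2 and 4 preserve $y\le y^*$ by (F1). Within a block, (F1) bounds the variation of $y^*$ by $nM^{k-3}\le\Delta$. Hence the numbers $\lfloor\min_{v\in K}y^*_v/\Delta\rfloor$ solve the rounded system. They dominate its least solution $z^*$, so line 5 preserves $y\le y^*$ too.

Now let $y^*$ be finite. By (F2), no cap is exceeded. It remains to show that $z^*\le2M^3$.

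If an active constraint has both operands in $C$, then (F1) and (F2) give $y^*\le2nM^k$ on $C$, so $z^*\le2nM^2$. Otherwise the rounded system is unary. Its least solution is finite and is therefore attained along simple paths. Since the test of line 4 failed, $z^*\le M^3+n\cdot nM^2\le2M^3$. ∎

The *scope* of $(k,C)$ consists of the constraints with head in $C$ that have toll at most $M^k$ or have no operand in $C$. Line 1 does not change the scope. In the next two lemmas we assume that the algorithm does not report *unbounded*, so all caps hold.

**Lemma 5.** When $\mathsf{Solve}(k,C)$ returns, every constraint in its scope satisfies
$$y_h\ge(1-\eta)(y_p+y_q)-c-7M^{k-2},$$
where $k$ has its value after line 1.

*Proof.* A constraint with no operand in $C$ was evaluated in line 2 of this call or of a descendant, and its operands did not change during the call. The two roundings lose at most $(2/M)(y_p+y_q)$.

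In the remaining cases we may assume that $p\in C$ and that $h\to p$ has rank at most $k$. Thus $y_q\le nM^k$.

If the call returns in line 2, then $y_q=0$ and $y_h=y_p$.

If it returns in line 4, then $y_p+y_q\le(1+n/M)Y$ and $y_h\ge(1-2n/M)Y$, which suffices.

After line 5 we have $z_v\Delta\le y_v\le(z_v+2)\Delta$ for every node $v$. For an active constraint, Lemma 3 gives $z_h\ge z_p+z_q-\lceil c/\Delta\rceil-2$, and so $y_h\ge y_p+y_q-c-7\Delta$. An inactive constraint has an arc of rank at most $k-3$, say $h\to p$. Then $h$ and $p$ share a block, so $y_h\ge y_p-2\Delta$, while $y_q\le\operatorname{cap}(q)\le\Delta$. ∎

The additive error in Lemma 5 may be much larger than some values in $C$. The next lemma shows that it is incurred only by trees that contain a toll large enough to pay for it.

**Lemma 6.** At the end, every tree $T$ of height at most $H$ with root $v$ satisfies
$$y_v\ge(1-\gamma)\operatorname{in}(T)-(1+\gamma)\operatorname{toll}(T).$$

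*Proof.* Given numbers at the leaves of a tree, define at each inner vertex
$$\operatorname{val}=(1-\eta)(\operatorname{val}_{\rm left}+\operatorname{val}_{\rm right})-(1+\gamma)c .$$
We prove the following by induction on the recursion.

(∗) *Let a tree of height at most $H$ use only constraints in the scope of $(k,C)$, and let its leaf numbers be at most the corresponding $y$-values at the start of the call. Then $y\ge\operatorname{val}$ at its root when the call returns.*

For $k=-\infty$ this follows from Lemma 5 by induction on the height. Let $k$ be an integer, and let $C_1,C_2,\dots$ be the components in the order of line 3. Call a constraint in the scope *heavy* if it has an operand in $C$ and its toll exceeds $M^{k-1}$.

First consider trees without heavy constraints. A constraint of such a tree with head in $C_i$ lies in the scope of $(k-1,C_i)$, and its operands lie in $C_1\cup\dots\cup C_i$ or outside $C$. Use induction on the index $i$ of the root. Cut the tree where it leaves $C_i$. The subtrees cut off already satisfy $y\ge\operatorname{val}$ when the call for $C_i$ starts, so (∗) for that call applies to the top part. Thus $y\ge\operatorname{val}$ holds for these trees after line 3.

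Now put $\sigma_j=(1-\eta)^j\gamma M\Delta-7j\Delta$. These numbers decrease in $j$. Since $\eta H\le1/2$ and $\gamma M\ge14H$, we have $\sigma_H\ge0$. We claim that a subtree of height $j$ that contains a heavy constraint satisfies $y\ge\operatorname{val}+\sigma_j$ on return.

By induction on $j$ and the preceding case, both children satisfy $y\ge\operatorname{val}$. If the root constraint is heavy, Lemma 5 gives $y\ge\operatorname{val}+\gamma c-7\Delta\ge\operatorname{val}+\sigma_j$. Otherwise one child has margin at least $\sigma_{j-1}$, and Lemma 5 leaves margin $(1-\eta)\sigma_{j-1}-7\Delta\ge\sigma_j$. This proves (∗).

The argument for trees without heavy constraints also applies to the main loop. So $y_v\ge\operatorname{val}(T)$, with the initial values at the leaves. Expanding $\operatorname{val}$ and using $(1-\eta)^H\ge1-\gamma$ finishes the proof. ∎

**Lemma 7.** The algorithm takes $O(m\log^4m\,\log^2M)$ time.

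*Proof.* Order the nodes so that every component is an interval. A segment tree then supports $\mathsf{Raise}$, maxima of $y$ and minima of caps in $O(\log m)$ time.

An arc of integer rank $k$ lies inside exactly one $k$-component, so there are $O(m)$ calls. Line 2 reads each constraint once overall. The arcs of $G_{k-1}$ between different components in line 3 have rank exactly $k$, so each arc is used for at most one topological sort.

The blocks of $C$ are strongly connected by the arcs of ranks $k-2,k-1,k$ inside $C$. The size of the rounded system is therefore linear in the number of those arcs, and the sizes sum to $O(m)$. The systems are identified by union-find sweeps in order of rank. Lemma 3 and Theorem 1 give the bound. Exponents stay within $O(m\log M)$ of the input exponents. ∎

### 3.4 From grammars to networks

**Theorem 2.** Given a grammar of size $m$ whose variables are productive, and $0<\varepsilon<1$, a deterministic algorithm running in $O(m\log^4m\,\log^2(m/\varepsilon))$ time does one of the following.

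1. It correctly reports that there is a negative cycle under $w$.
2. It correctly reports that there is no negative cycle under $w_\varepsilon$, and returns numbers $u_X$ with $d(X)\le u_X\le d_\varepsilon(X)$ for all $X$.

*Proof.* Let $n$ be the number of variables. Put $\gamma=\varepsilon/(40n)$ and $H=2n$.

*Step 1: least masses.* Run Knuth's algorithm [3] on the masses, rounding upwards. It applies because rounded addition is monotone and is at least each of its arguments. A tree of least mass can be taken of height at most $n$. So we obtain numbers $\mu_X$ between the least mass of a tree of $X$ and twice that mass. In particular $\mu_X\ge d(X)$.

*Step 2: the network.* Take a node of initial value $0$ for each variable. Missing variables in a rule are represented by one further node, with initial value $0$ and $\mu=d=u=0$. For a rule $r:X\to YZ$, add a node $r'$ of initial value $0$, a node $r''$ of initial value $(\mu_X+w^-_r)^\downarrow$, and the constraints
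$$y_{r'}\ge y_Y+y_Z,\qquad y_X\ge y_{r'}+y_{r''}-(\mu_Y+\mu_Z+w_r^+)^\uparrow .$$
The vector $\mu-d$ extends to a solution, so $y_X^*\le\mu_X-d(X)$. Run the algorithm of Section 3.3. If it reports *unbounded*, some $d(X)$ is $-\infty$, and outcome 1 is correct. Otherwise put $u_X=(\mu_X-y_X)^\uparrow\ge d(X)$.

A derivation tree $T$ of $X$ of height at most $n$ gives a network tree of height at most $H$. Before rounding, the $\mu$-terms telescope, so
$$\operatorname{in}-\operatorname{toll}=\mu_X-w(T),\qquad \operatorname{in}+\operatorname{toll}\le(4n+1)\tau(T).$$
For the inequality, each vertex of $T$ contributes its $\mu$ at most twice, this $\mu$ is at most twice the mass of its subtree, and each rule lies in at most $n$ subtrees. Allowing for rounding, Lemma 6 gives $y_X\ge\mu_X-w(T)-3\gamma(4n+1)\tau(T)$. After the last rounding,
$$u_X\le w(T)+\tfrac{\varepsilon}{2}\tau(T)\quad\text{for every tree $T$ of $X$ of height at most $n$.}\tag{1}$$

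*Step 3: remaining cycles.* For each rule $r:X\to YZ$, form an arc $X\to Y$ of weight $(w_r+u_Z)^\uparrow$ and an arc $X\to Z$ of weight $(w_r+u_Y)^\uparrow$. Apply Lemma 2 with parameter $\varepsilon/8$. Since $u\ge d$, a negative cycle of this graph can be completed with side trees to a negative cycle of the grammar. This gives outcome 1.

Suppose that the grammar has a negative cycle under $w_\varepsilon$, chosen as in Lemma 1. Let $w'$ and $\tau'$ be the weight and mass of one spine rule together with its side tree. By (1), the corresponding arc has weight $\omega\le w'+\frac34\varepsilon\tau'$. The function $x\mapsto x+\frac\varepsilon8|x|$ is increasing and $|w'|\le\tau'$, so $\omega+\frac\varepsilon8|\omega|\le w'+\varepsilon\tau'$. Summing along the spine shows that Lemma 2 cannot give its second answer.

Thus, if it does give that answer, there is no negative cycle under $w_\varepsilon$. Lemma 1 and (1) then yield $u\le d_\varepsilon$. ∎

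## 4 Algorithms for RSMs

**The summary grammar.** We use the construction of [2]. In a CSM with at most $\theta$ entries, take a variable $[x,v]$ for every entry $x$ and node $v$. The rules are:

- $[x,x]\to\emptyset$, of weight $0$;
- $[x,v']\to[x,v]$ for each edge $(v,v')$, with the weight of that edge;
- $[x,(b,ex)]\to[x,(b,en)]\ [en,ex]$ for each box $b$, of weight $0$.

In the other CSMs, use the mirror-image rules with variables $[v,x]$ for the exits $x$. The variables $[en,ex]$ exist in both cases. We call all these variables *summaries*.

The trees of $[v,v']$ correspond to the same-context paths from $v$ to $v'$, with the same weights and masses. A box with $i$ call nodes and $j$ return nodes has $ij\le\theta(i+j)$, so the grammar has size $O(N)$. Removing the unproductive variables and applying Theorem 2 gives the following.

**Theorem 3.** For any weighted RSM, in $O(N\log^4N\,\log^2(N/\varepsilon))$ time one can either establish that some summary has $d=-\infty$, or compute for every summary a number in $[d,d_\varepsilon]$.

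**Corollary 1 (Constant treewidth).** Consider a single-entry single-exit RSM of constant treewidth in the sense of [1], with no same-context distance equal to $-\infty$. After $|A|\cdot\operatorname{polylog}(|A|/\varepsilon)$ operations, every same-context pair query can be answered in $O(1)$ operations with a number in $[d,d_\varepsilon]$. Here, as in [1], semiring operations have unit cost.

*Proof.* Replace each box that can return by an edge weighted with its computed summary. The distances in the resulting graphs lie in $[d,d_\varepsilon]$. Apply [1, Theorem 3] to these graphs, which have no boxes. ∎

**Long-run ratios.** The *summary graph* $S$ has the nodes and edges of the RSM, a call arc from each $(b,en)$ to $en$, and a summary arc from $(b,en)$ to $(b,ex)$ whenever $[en,ex]$ is productive. We restrict $S$ to the nodes reachable from $s$. A finite or infinite path of the RSM gives a walk in $S$, in which completed calls become summary arcs and the other calls become call arcs. Conversely, every walk gives a path, with any choice of same-context paths for its summary arcs. If $S$ is acyclic there is no run, so assume that it has a cycle.

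Extend the productive part of the summary grammar by a variable $\langle v\rangle$ and a rule $\langle v\rangle\to\emptyset$ for each node of $S$. For each arc $(v,v')$ that lies on a cycle of $S$, add the rule $\langle v\rangle\to[en,ex]\ \langle v'\rangle$ if it is a summary arc, and $\langle v\rangle\to\langle v'\rangle$ otherwise. Among the new rules, only those for RSM edges carry weight. Keep the variables that are reachable from some $\langle v\rangle$. Let $\mathcal G_\lambda$ be this grammar, with $w^+=a$ and $w^-=\lambda t$ on edges.

**Lemma 8.** If $\mathcal G_\lambda$ has a negative cycle, then $\nu\le\lambda$. Otherwise $\nu\ge\lambda$.

*Proof.* A negative cycle at some $\langle v\rangle$ is a closed walk in $S$ with an expansion of negative weight. A negative cycle at a kept summary variable can be pumped. It then gives arbitrarily negative expansions of a summary arc that lies on a cycle, and again such a closed walk. Repeating the closed walk forever gives a run of ratio below $\lambda$.

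Suppose that there is no negative cycle. Then all trees and all edges have weight at least $-B$, for some $B\ge0$. Fix a run. From some point on, its walk stays in one strongly connected component of $S$. Every call that is started and completed after that point is, or is nested in, the expansion of a summary arc of this component. So its summary variable is kept.

A finite segment of the run starting at that point gives its own walk in $S$. This walk consists of at most $|A|$ pieces inside components and at most $|A|$ arcs between components. Each has weight at least $-B$. Thus $\sum(a-\lambda t)$ is bounded below over all prefixes of the run. Since $\sum t\to\infty$, the ratio of the run is at least $\lambda$. ∎

**Theorem 4.** For any RSM, the ratio value can be computed within a factor $1+\varepsilon$ by $O(\log(N\log W/\varepsilon))$ applications of Theorem 2 to grammars of size $O(N)$. Both this approximation, and an approximation of the mean-payoff value within an additive $\varepsilon$, take deterministic time $N\cdot\operatorname{polylog}(NW/\varepsilon)$.

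*Proof.* To test a threshold $\lambda$, apply Theorem 2 to $\mathcal G_\lambda$, with $a$ rounded up and $\lambda t$ rounded down. Outcome 1 gives $\nu\le\lambda$. Outcome 2 excludes negative cycles under $(1+\varepsilon)^2a-(1-\varepsilon)^2\lambda t$, and so gives $\nu\ge(1-4\varepsilon)\lambda$.

Let $n$ be the number of variables and put $\lambda_0=1/(Wn2^n)$. If $\nu<\lambda_0$, then Lemmas 1 and 8 give a negative cycle of $\mathcal G_{\lambda_0}$ with at most $n2^n$ rules. On it $\sum a<\lambda_0\sum t\le1$, so $\sum a=0$. The cycle is then negative for every $\lambda>0$, and $\nu=0$.

Test $\lambda_0/2$ first, and return $0$ on outcome 1. Otherwise bisect $[\lambda_0/2,W]$ geometrically until its endpoints are within a factor $1+\varepsilon$. This determines $\nu$ within a factor $1+O(\varepsilon)$, and we rescale $\varepsilon$.

For the mean-payoff value, add $W$ to every weight and use relative accuracy $\varepsilon/(2W)$. ∎

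**Corollary 2 (Throughput).** Let a context-free grammar of size $m$ have letter weights in $\{1,\dots,W\}$ and generate a non-empty word. The infimum of the average letter weight of its non-empty words can be computed within a factor $1+\varepsilon$ in time $m\cdot\operatorname{polylog}(mW/\varepsilon)$.

*Proof.* Binarize the grammar and remove useless variables. Give a letter of weight $a$ the weight $a-\lambda$. For the start variable $X$, add $Z\to XZ$ and $Z\to\emptyset$. There is a negative cycle exactly when some word has negative weight. Bisect $[1,W]$ as above. ∎

## 5 Dynamic Algorithms for Insert and Query

In this section, rules with integer weights in $[-D,D]$ are inserted into a grammar of final size at most $m$. We assume $1\le D\le m^{O(1)}$ and $1/m\le\varepsilon\le1$. Each variable has an integer *floor* $L_X\in[-D,D]$, and a *violation* is an inequality $d(X)<L_X$. We also assume that $d(X)\le D$ for productive $X$ at all times before the first violation.

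For edge lengths $\ell$, write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. We use the fully dynamic min-ratio cycle structure of [21, Section 3], together with its flow maintenance [21, Theorem 3.8 and Section 8]. We state it with the step size and reporting threshold that we need.

**Theorem 5 ([21]).** Consider graphs with $O(m)$ edges, lengths $\ell>0$, gradients $g$, and a parameter $0<\beta<1$, all of polynomial range. For some $\kappa=m^{o(1)}$, a deterministic structure maintains a flow under the following operations, each in amortized time $\kappa$:

- inserting an edge, reading its flow, or resetting its length and gradient;
- $\mathsf{Step}$, which either adds a circulation $\Delta$ with $g^\top\Delta\le-\beta^2/16$ and $\|\Delta\|_\ell\le\beta/16$, or *fails* and certifies that $g^\top\Delta\ge-\kappa\beta\|\Delta\|_\ell$ for all circulations.

It reports every edge $e$ whose flow has moved by more than $\beta/(32\ell_e)$ since its last reset.

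**Constraints.** We use constraints $x_h\le w+x_p+x_q$, where each of $h,p,q$ is a variable or a symbol $\bot$ with $x_\bot=0$. When $X$ becomes productive, we add $x_\bot\le-L_X+x_X$. A rule is added as a constraint once its right side is productive, with two modifications:

- each occurrence of a variable $Y$ on the right is replaced by a fresh $Y'$, with $x_{Y'}\le x_Y$;
- the $i$-th rule of $X$ receives a fresh head $X_i$, with $x_{X_{i-1}}\le x_{X_i}$ and $X_0=X$.

A *solution* is an integer vector $x\le D$ that satisfies all constraints. Every solution has $L_X\le x_X\le d(X)$. If there is no violation, then $d$, copied to the fresh variables, is a solution in $[-D,D]$. So a solution exists exactly when there is no violation, and the greatest solution then agrees with $d$.

A binary constraint gives two arcs: $h\to p$ with side $q$, and $h\to q$ with side $p$. Any other constraint gives one arc $h\to p$ with side $\bot$. Each variable $v$ also has an *exit edge* $v\to\bot$, which we denote by $v$. The word *edge* covers both kinds. A variable has at most five outgoing edges and is the side of at most one arc.

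**Parameters and state.** Let $n=O(m)$ be a power of two that bounds the number of variables, and let $R$ be the power of two in $[100D,200D)$. Put $J=\log_2(8R)$. Let $\delta$ be the largest power of two that is at most $\varepsilon/(32J^2)$, and put
$$\zeta=\frac{\delta}{64n},\qquad \Lambda=\frac{640(\log_2n+1)}{\delta},\qquad\beta=\frac{\delta}{\kappa}.$$

We maintain integers $u_v$, initially $D$. A query for a productive $X$ returns $u_X$. Put $\bar u_v=u_v+\zeta$ and $u_\bot=\bar u_\bot=0$. An arc $a$ with side $q$ has cost $c_a=w_a+\zeta+\bar u_q$, and an exit edge has cost $c_v=\bar u_v$.

We also maintain positive vectors $f$ and $z$ on the edges, with cached reciprocals $r$ and $s$ such that $|r_ef_e-1|\le\beta/8$ and $|s_ez_e-1|\le\beta/8$. Put $r_\bot=0$. Let $P$ be the linear map that keeps each coordinate and also adds the coordinate of each arc to the exit edge of its side, if the side is a variable. We run two instances of Theorem 5:

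- the first has lengths $\ell=P^\top r$ and gradients $c-\ell$, and its steps act by $f\leftarrow f+P\Delta$;
- the second has lengths $s$ and gradients $c-s$, and its steps act by $z\leftarrow z+\Delta$.

Other changes to $f$ and $z$ are stored as explicit offsets. We group each arc with the exit edge of its side. When an edge is reported or explicitly changed, we recompute the reciprocals of its group to relative error $\beta/16$ and reset the group. Each coordinate depends on at most two edges of one group, so the stated accuracy is maintained.

**Informal description of updating.** The number $r_v$ sets the precision to which $u_v$ is needed. The vector $z$ detects when $u_v$ is too large at that precision. When $r_v\le R$, the *level* $j(v)$ is the largest $j\le J$ with $r_v\le R/2^j$. Thus $j(v)<J$ exactly when $r_v>1/8$.

To *feed* an edge $e$ in $f$ is to add $1/R$ to $f_e$. To feed it in $z$ is to add $1/R$ to $z_e$ and, if $e$ ends at a variable $p$, also to $z_p$. New edges are fed once in both vectors, exit edges first.

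> **Algorithm 2:** $\mathsf{Update}$. After each insertion, repeat the first applicable action until none applies.
>
> 1. If $r_e>R$, feed $e$ in $f$. If $s_e>R$, feed $e$ in $z$.
> 2. If $v$ has not yet performed this action at level $j(v)$ or higher, subtract $2^{j(v)-1}/R$ from $f_v$ and add $\Lambda2^{j(v)-1}/R$ to $z_v$.
> 3. Perform a successful $\mathsf{Step}$ in either instance.
> 4. Call $v$ *flagged* if $j(v)<J$ and $s_v>(j(v)+1)\delta r_v$. Choose a flagged $v$ of least level and decrease $u_v$ by $\lceil\delta r_v/8\rceil$.

The net outflow of $z$ at a variable never decreases. So when actions 1 and 2 do not apply, the net outflow at $v$ is at least $\Lambda2^{j(v)-1}/R$.

When a $\mathsf{Step}$ fails, there is no negative cycle if edges cost $g+\delta\ell$ forwards and $-g+\delta\ell$ backwards. Suppose that both instances fail. Subtracting shortest path potentials from $\bar u$ gives vectors $F$ and $Z$, zero at $\bot$, such that every edge $e:h\to p$ satisfies
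$$\hat c_e+F_h-F_p\in(1\pm\delta)\ell_e,\qquad \hat c_e+Z_h-Z_p\in(1\pm\delta)s_e,\tag{2}$$
where $\hat c_e=c_e+\bar u_p-\bar u_h$. For exit edges this says that $F_v\in(1\pm\delta)r_v$ and $Z_v\in(1\pm\delta)s_v$. These vectors are used only in the analysis.

**Lemma 9.** At all times, every solution $x$ satisfies $x\le u$.

*Proof.* Consider action 4 at a variable $v$ of level $j$, and let $x\le u$ be a solution. The vector $E=\bar u-x$ is non-negative and has $\hat c_e+E_h-E_p\ge0$ on every edge. Put $\lambda=(j+\frac12)\delta$ and
$$\psi=Z-\lambda F-(1-\lambda)E .$$
By (2), $\psi_h-\psi_p\le2/z_e$ on every edge.

A variable $v'$ of level below $j$ is not flagged. So $Z_{v'}\le(1+\delta)j\delta r_{v'}\le\lambda F_{v'}$, and $\psi_{v'}\le0$. Hence every variable with $\psi>0$ has net outflow at least $\Lambda2^{j-1}/R$, which is at least $b=\Lambda/(4r_v)$.

For $t\ge0$, let $S_t=\{\psi>t\}$ and $\varphi=\max(\psi-t,0)$. Summing the net outflows with weights $\varphi$ gives
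$$20\,|S_{t+20/b}|\le\sum_{e:h\to p}z_e(\varphi_h-\varphi_p)\le10\,|S_t| ,$$
because only edges that start in $S_t$ contribute positively. The sets therefore halve at each step, and $\psi_v\le20(\log_2n+1)/b=\delta r_v/8$.

Since $v$ is flagged,
$$Z_v-\lambda F_v\ge\bigl(\tfrac12-\delta(2j+\tfrac32)\bigr)\delta r_v\ge\tfrac38\delta r_v .$$
So $E_v\ge\delta r_v/4$. As $r_v>1/8$, we get $u_v-x_v\ge\delta r_v/4-\zeta\ge\delta r_v/8$. The left side is an integer, so the decrease preserves $x\le u$. ∎

**Lemma 10.** If no action applies, then there is no violation, and $d(X)\le u_X\le d(X)+\varepsilon(d(X)-L_X)$ for all productive $X$.

*Proof.* For an arc $a:h\to p$ with side $q$, put $\rho_a=w_a+u_p+u_q-u_h$. This is an integer, and $\hat c_a\le\rho_a+3\zeta$. For a walk $Q$ of arcs, let $\rho(Q)$ be the sum of its $\rho_a$, and let $r(Q)$ be the sum of $r_q$ over its sides. If $Q$ leads from $v$ to $v'$ and has at most $n+1$ arcs, then (2) gives
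$$\rho(Q)\ge(1-\delta)r(Q)+F_{v'}-F_v-\delta/8,\qquad\rho(Q)\ge-Z_v-\delta/8 .\tag{3}$$

We analyse Newton's method started at $u$. Let $I^0=0$. Round $k+1$ defines $I^{k+1}_v$ as the supremum of the *gain* $\sum_a(I^k_{q(a)}-\rho_a)$ over all walks of arcs from $v$, including the empty walk. Here $q(a)$ is the side of $a$, and $v$ may be $\bot$. The vectors $I^k$ are non-decreasing in $k$.

*Claim A. For $k\le2J+1$, the vector $I^k$ is integral, $I^k_v\le3J\delta k\,r_v\le\varepsilon r_v/4$, and $I^k_v=0$ whenever $r_v\le1/8$.*

Assume this for some $k\le2J$, and put $\sigma=3J\delta k\le1/4$. The gain of $Q$ is an integer that is at most $\sigma r(Q)-\rho(Q)$. By (3), a simple cycle has gain below $1$, hence at most $0$. So the supremum is attained by a simple path.

If $r_v\le1/8$, the gain of this path is at most $F_v+\delta/8<1$. Otherwise $s_v\le J\delta r_v$, because $v$ is not flagged. Combine the two inequalities in (3) with coefficients $\frac\sigma{1-\delta}$ and $1-\frac{\sigma}{1-\delta}$. The gain is then at most
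$$\frac{\sigma}{1-\delta}F_v+Z_v+\frac\delta8\le(\sigma+3J\delta)r_v .$$

*Claim B. If $k\le2J$ and $v$ increases in round $k+1$, then $r_v>2^{k/2}/8$.*

Claim A gives $r_v>1/8$, which settles $k=0$. For $k\ge1$, take an optimal simple path from $v$. Its suffixes are optimal, so its last vertex has $I^{k+1}=0$. Let $a:h\to p$, with side $q$, be its first arc whose end does not increase in round $k+1$. Then
$$I^k_p+I^k_q-\rho_a=I^{k+1}_h>I^k_h\ge I_p^k+I_q^{k-1}-\rho_a .$$
So $q$ increased in round $k$. In particular $q\ne\bot$, and the other arc of the same constraint shows that $p$ increased in round $k$ too.

Let $Q$ be the prefix that ends with $a$. Claim A and (3) give
$$0<I_v^{k+1}\le\tfrac14\bigl(r(Q)+r_p\bigr)-\rho(Q)\le(1+2\delta)r_v-\bigl(\tfrac34-\delta\bigr)(r_q+r_p).$$
Hence $r_v\ge\sqrt2\min(r_p,r_q)$, and Claim B follows by induction.

Since $r\le R=2^J/8$, round $2J+1$ changes nothing. Write $I$ for the final vector. It has $I_\bot=0$ and $I_h\ge I_p+I_q-\rho_a$ on all arcs, so $u-I$ is a solution.

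For any solution $x$, the vector $u-x$ satisfies the same inequalities and is non-negative by Lemma 9. By induction it dominates every $I^k$. Thus $u-I$ is the greatest solution, and $I_X=u_X-d(X)$.

If $I_X>0$, then $r_X>1/8$, and (3) for the floor arc $\bot\to X$ gives $u_X-L_X\ge r_X/2$. Hence $u_X-d(X)\le\frac\varepsilon2(u_X-L_X)$, which implies the stated bound. ∎

**Lemma 11.** Before the first violation, at most $m^{1+o(1)}/\varepsilon^3$ actions are performed, and all numbers have polynomial range.

*Proof.* Fix a solution $x$ in $[-D,D]$ of the last system without a violation. It satisfies all earlier constraints. Put $\alpha_a=w_a+\zeta+x_p+x_q-x_h$ on arcs and $\alpha_v=\bar u_v-x_v$ on exit edges, and let $\alpha'=P^\top\alpha$. By Lemma 9, all these numbers lie in $[\zeta,5D]$. Also $\alpha'_e=c_e+x_p-x_h$, so $\alpha^\top P\Delta=\alpha'^\top\Delta=c^\top\Delta$ for every circulation. Define
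$$\Phi=\sum_e\bigl(\alpha_ef_e-\ln(\zeta f_e)\bigr)+\frac1\Lambda\sum_e\bigl(\alpha'_ez_e-\ln(\zeta z_e)\bigr).$$
The terms in the two sums are at least $\zeta f_e/2$ and $\zeta z_e/2$, respectively.

A new edge increases $\Phi$ by $O(\log m)$. In action 2 the linear changes cancel, and $f_v$ keeps at least $4/9$ of its value, so $\Phi$ increases by at most $1$. This action occurs at most $n(J+1)$ times. The total increase is $O(m\log m)$.

Action 1 multiplies a coordinate by at least $1.9$ and adds at most $0.1$ to the linear terms of its sum. So it decreases that sum by at least $1/2$. Action 4 decreases $\alpha_vf_v$ by at least $\delta/9$ and increases no term.

For action 3 in the first instance, $\sum_er_e|(P\Delta)_e|\le\|\Delta\|_\ell$. Using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, the first sum changes by at most
$$g^\top\Delta+\tfrac\beta4\|\Delta\|_\ell+4\|\Delta\|_\ell^2\le-\beta^2/32 .$$
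The second instance is the same, with $P$ replaced by the identity.

So each of actions 1, 3 and 4 decreases $\Phi$ by at least $\beta^2/(32\Lambda)$. Their number is $O(m\log m\cdot\Lambda/\beta^2)=m^{1+o(1)}/\varepsilon^3$.

The bound on $\Phi$ bounds $f$ and $z$ from above. The priority of action 1 keeps them at least $0.4/R$, and Lemma 9 gives $u\ge-D$. ∎

**Theorem 6.** Under the assumptions at the start of this section, a deterministic data structure processes all insertions in total time $m^{1+o(1)}/\varepsilon^3$. It reports exactly the first insertion that causes a violation. Until then, a query for a productive variable $X$ takes constant time and returns $u_X$ with
$$d(X)\le u_X\le d(X)+\varepsilon\,(d(X)-L_X).$$

*Proof.* Run $\mathsf{Update}$, and report a violation as soon as one of the bounds from Lemma 11 is exceeded. By that lemma no report is premature. After a violation, Lemma 10 shows that some action always applies, so the report is made during that insertion.

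Worklists find the applicable action, and each action costs amortized time $m^{o(1)}$. The query guarantee is Lemma 10. ∎

Inserting an RSM edge adds at most $\theta$ rules to the summary grammar, and a weight decrease is the insertion of a parallel edge. This gives the following.

**Corollary 3 (Incremental RSMs).** Let edges be inserted into an RSM with fixed nodes and boxes, and let $N$ refer to its final size. Suppose that weights and floors are integers of absolute value $N^{O(1)}$, that all finite summaries stay polynomially bounded before the first violation, and that $\varepsilon\ge1/N$. Then the guarantees of Theorem 6 hold for all summaries, with total update time $N^{1+o(1)}/\varepsilon^3$.

## 6 Conclusions

Negative-weight summaries, ratio values and mean-payoff values of RSMs can be approximated to high accuracy within polylogarithmic factors of the classical reachability bound, with no restriction on the stack. Under polynomial bounds, summaries can also be maintained under insertions. The results are theoretical, and we have not implemented the algorithms.

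Two questions remain. Can negative cycles in RSMs be detected exactly, for arbitrary weights, with subquadratically many arithmetic operations? Can edge deletions be supported as efficiently as insertions?
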